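\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\i}{\imath}
\newcommand{\eps}{\varepsilon}
\newcommand{\ops}{\mathrm{ops}}
\newcommand{\bits}{\mathrm{bits}}

\numberwithin{equation}{section}

\begin{document}

\title{The Complexity of Kernels with the Butterfly Low-Rank Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Cand\`es, Demanet and Ying formulate the butterfly algorithm for any
  $M\times M$ kernel whose complementary blocks are entrywise
  $\eps$-close to rank $r_\eps$, with $r_\eps$ independent of $M$.
  Assuming that expansions can be passed between levels without loss,
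  they count $O(r_\eps^2M\log M)$ operations. This paper studies what
  the low-rank hypothesis implies by itself, for bounded kernels, at a
  fixed accuracy and with precomputation not counted. It implies a cost
  of $M^{1+o(1)}$, and the $o(1)$ can decay arbitrarily slowly.

  When $r_\eps\asymp\eps^{-a}$ there is a threshold at $a=2$. For
  $a\ge2$, the worst-case cost of an entrywise accurate linear
  algorithm, and the worst-case number of bits in an entrywise accurate
  representation, are both $M\exp(\Theta((\log M)^{a/(a+1)}))$. For
  $a<2$ the number of bits drops to $M(\log M)^{O(1)}$, and a randomized
  nonlinear algorithm runs in $M(\log M)^{O(1)}$ operations. For a small
  fixed mean-square error there is no threshold: the number of bits is
  $M(\log M)^{1+a+o(1)}$ for every $a>0$. Even polylogarithmic ranks can
  force more than $O(M\log M)$ bits. The hard kernels are unimodular,
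  with rough phases that depend on $M$, and all their complementary
  blocks tend uniformly to rank one.
\end{abstract}

%----------------------------------------------------------
\section{Introduction}
\label{sec:intro}

This paper proves lower and upper bounds for the cost of evaluating
\begin{equation}
  u(x)=\sum_{p\in P}K(x,p)f(p),\quad x\in X,
  \label{eq:sum}
\end{equation}
when nothing is known about $K$ beyond the property on which the
butterfly algorithm rests. Let $M=2^L$, and let $X$ and $P$ be the
leaves of two complete binary trees $T_X$ and $T_P$ of depth $L$. A
{\em block at level $\ell$} is the restriction of $K$ to $A\times B$,
where $A$ is a box at level $\ell$ of $T_X$ and $B$ is a box at level
$L-\ell$ of $T_P$. Its {\em $\eps$-rank} is the least $r$ for which
there is an approximation
\begin{equation}
  \Big|K(x,p)-\sum_{t=1}^{r}\alpha^{AB}_t(x)\beta^{AB}_t(p)\Big|\le\eps,
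  \quad \forall x\in A,\ \forall p\in B.
  \label{eq:rank}
\end{equation}
A {\em profile} is a nonincreasing function $\eps\mapsto r_\eps$ from
$(0,1]$ to $[1,\infty)$. We write $\K_M(r)$ for the set of complex
kernels with $|K|\le1$ whose blocks all have $\eps$-rank at most
$r_\eps$, for every $\eps\in(0,1]$.

Membership in such a class is the hypothesis of Section 2 of Cand\`es,
Demanet and Ying \cite{CDY}. That section assumes that the expansions at
one level can be obtained from those at the previous level by linear
maps of size $O(r_\eps)\times O(r_\eps)$, with the error bound
$\eps\|f\|_1$ unchanged, and arrives at $O(r_\eps^2M\log M)$ operations.
However, \eqref{eq:rank} says nothing about how approximations at
different levels fit together. We ask what can be achieved, by any
method, without further assumptions.

Fix an accuracy $\delta\in(0,1)$. A {\em linear algorithm} is a sequence
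of operations $v\leftarrow\lambda v'+\mu v''$, where $v',v''$ are inputs
or earlier results, together with a choice of $M$ of these quantities as
outputs. The sequence and the constants $\lambda,\mu\in\C$ may depend on
$K$ in any way, so precomputation is free. We use three measures of
complexity.
\begin{itemize}
\item $\ops(M)$ is the least $s$ such that every $K\in\K_M(r)$ has a
  linear algorithm with at most $s$ operations whose matrix $\tilde K$
  obeys $\max|K-\tilde K|\le\delta$. This is the same as the guarantee
  $\|u-\tilde u\|_\infty\le\delta\|f\|_1$ used in \cite{CDY}.
\item $\bits(M)$ is the least $s$ such that some list of $2^s$ matrices
  contains, for every $K\in\K_M(r)$, a matrix $\tilde K$ with
  $\max|K-\tilde K|\le\delta$. No data structure with this accuracy can
  use fewer bits in the worst case.
\item $\bits_F(M)$ is defined in the same way with
  $\|K-\tilde K\|_F\le\delta M$, so that $\bits_F\le\bits$. For
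  unimodular $K$ this bounds the relative root-mean-square error on
  white noise, which is the test used in the experiments of \cite{CDY}.
\end{itemize}
Below, $C_0\ge1$ is a constant, $M\to\infty$, and implied constants may
depend on the profile and on $\delta$.

\begin{theorem}
  \label{thm:threshold}
  Let $r_\eps=C_0\eps^{-a}$ and $0<\delta<1$.
  \begin{itemize}
  \item If $a\ge2$, then $\ops(M)$ and $\bits(M)$ are both
    $M\exp\big(\Theta(L^{a/(a+1)})\big)$.
  \item If $0<a<2$, then
    \[
    ML^{\frac{2a}{2-a}-o(1)}\le\bits(M)\le ML^{1+\frac{4a}{2-a}+o(1)}.
    \]
    From a representation obeying the upper bound, a randomized
    algorithm, which is not linear in $f$, achieves
    $\|u-\tilde u\|_\infty\le\delta\|f\|_1$ with probability at least
    $1-1/M$ in $ML^{O(1)}$ arithmetic operations.
  \end{itemize}
\end{theorem}

\begin{theorem}
  \label{thm:ms}
  Let $0<\delta<1/8$.
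  \begin{itemize}
  \item If $r_\eps=C_0\eps^{-a}$ with $a>0$, then
    $\bits_F(M)=ML^{1+a+o(1)}$.
  \item If $r_\eps=C_0\log^b(e/\eps)$ with $b>0$, then
    \[
    ML(\log L)^{2b-o(1)}\le\bits_F(M)\le\bits(M)\lesssim ML(\log L)^{2b+1}.
    \]
  \end{itemize}
\end{theorem}

\begin{theorem}
  \label{thm:general}
  Let $0<\delta<1$. For every profile, $\ops(M)\le M^{1+o(1)}$.
  Conversely, for every positive function $\omega(M)\to0$ there is a
  profile with the following two properties.
  \begin{itemize}
  \item $\ops(M)\ge M^{1+\omega(M)}$ for all large $M$.
  \item Consider any algorithm, possibly nonlinear and randomized, that
    receives $f$ and accesses $K$ only by evaluating at most
    $M^{1+\omega(M)}$ adaptively chosen entries. Then for some
    unimodular $K\in\K_M(r)$, and for $f$ with independent standard
    normal entries,
    \[
    \E\|u-\tilde u\|_2^2\ge(1-o(1))\,\E\|u\|_2^2.
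    \]
  \end{itemize}
\end{theorem}

\subsection{General strategy}

For the lower bounds, we cut the $L$ levels into $k$ windows and take
\[
K=e^{\i(\psi_1+\cdots+\psi_k)}.
\]
The phase $\psi_j$ depends on only one of the variables $x,p$ on every
block whose level is outside the $j$th window. A block therefore sees at
most one of the $k$ phases. If $|\psi_j|\le\pi/k$, every block is within
$\pi/k$ of rank one, and yet the phases can add up to $\pi$ at selected
entries. With windows of length $2n$, we can prescribe the signs of
$M2^n$ entries independently in this way.

This would be of little use if the blocks had $\eps$-rank exponential in
$n$ as soon as $\eps<\pi/k$. We select the entries so that the one phase
seen by a block is made of rows or columns of an identity matrix of size
at most $2^n$. The $\eps$-rank is then $O(n/(k\eps)^2)$. For $a\ge2$
this is compatible with the profile $\eps^{-a}$ up to $n\approx k^a$,
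and $nk\approx L$ gives $n\approx L^{a/(a+1)}$.

Two methods give the entrywise upper bounds. The first moves each source
to a representative point whose column is almost the same. This never
increases the $\ell_1$ norm of the sources, so errors only add up, but
it needs exponentially many representatives. The second stores a
quadratic form in place of each transfer matrix, and recovers an entry
by solving one least-squares problem across all the levels. It turns
blocks of $\eps$-rank $r$ into a global error of $4L\sqrt r\,\eps$. The
product $\sqrt{r_\eps}\,\eps$ tends to zero exactly when $a<2$.

\subsection{Applications}

The results measure how errors accumulate across levels in the maximum
norm. For ranks $r\le L^{O(1)}$ and representations with $ML^{O(1)}$
bits, the amplification factor $L\sqrt r$ just mentioned is optimal up
to $O((\log L)^{3/2})$; see Corollary \ref{cor:accum}.

They also show what a rank estimate can accomplish for Fourier integral
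operators. Theorem 3.1 of \cite{CDY} gives $r_\eps\lesssim\log^4(1/\eps)$
for analytic phases. By Theorem \ref{thm:ms}, this estimate alone does
not imply a description with $O(M\log M)$ bits. The informal reason given
in \cite{CDY} for the low rank is that the mixed difference of the phase
is $O(1)$ on each block. In our examples it is $o(1)$. Our phases are not
smooth, however, and we prove no lower bound for a fixed analytic phase.

Finally, one might hope to let the ranks grow logarithmically with $M$ at
little cost. This fails for the profile $\eps^{-2}$. Corollary
\ref{cor:log} gives kernels with $\eps$-ranks $O(\eps^{-2}\log M)$ for
which linear algorithms need $\Omega(M^{3/2}/\log M)$ operations. Up to
logarithms, this is the cost of compressing the middle level and ignoring
all the others.

\subsection{Related work}

The butterfly algorithm is due to Michielssen and Boag \cite{MB}, and was
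developed further in \cite{OWR,CDY,LYMHY}. For analytic kernels, B\"orm,
B\"orst and Melenk \cite{BBM} analyze the stability of its repeated
interpolations. For general matrices, the closest results concern the
Frobenius norm. Following an error analysis of Liu et al.\ \cite{Liu},
Le, Zheng, Riccietti and Gribonval \cite{LZRG} and Persson, Beckman,
Chen, Halikias and Musco \cite{PBCHM} show that a butterfly factorization
loses a factor $O(\sqrt L)$ relative to the block errors. The upper bound
in the first part of Theorem \ref{thm:ms} is their estimate followed by
rounding. Our contribution there is that no representation of any kind
has a smaller exponent. We know of no earlier lower bounds for the
classes $\K_M(r)$ that apply outside the butterfly format.

Entrywise error propagation has been studied for tensor trains by
Savostyanov \cite{Sav} and Osinsky \cite{Osi}. For a tensor of order $L$,
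their upper bounds lose a factor of the form $r^{O(\log L)}$. The idea of
preventing error growth by solving for the coefficients of all levels at
once appears in the work of Golowich, Liu and Shetty \cite{GLS} on
learning sequence models, where a linear program leads to polynomial
losses. Section \ref{subsec:ls} combines this idea with the optimal
designs of Kiefer and Wolfowitz \cite{KW}.

The remaining tools are classical. Sums over rectangles of equal area and
different shapes underlie the entropy and small ball estimates of
Talagrand \cite{Tal} and Temlyakov \cite{Tem}, and our Example 2 is a sum
of this kind. The selected entries in Example 1 form a digital point set
in the style of van der Corput. The low approximate rank of the identity
is well known \cite{Alon}. We count linear algorithms with Warren's
theorem \cite{War}, and we pass from ranks to covering numbers as in
Lorentz \cite{Lor}.

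\subsection{Contents}

Section \ref{sec:structure} constructs the two families of hard kernels,
and Section \ref{sec:lower} derives lower bounds from them. Section
\ref{sec:algo} describes the methods behind the upper bounds. In Section
\ref{sec:results} we choose the parameters and prove the three theorems
above. Section \ref{sec:concl} lists what remains open.

%----------------------------------------------------------
\section{The Butterfly Structure}
\label{sec:structure}

We first describe the blocks in terms of binary digits, and then give two
examples. Identify $X$ and $P$ with $\{0,1\}^L$. The digits of $x$ are
numbered from coarse to fine, and those of $p$ from fine to coarse. A
block at level $\ell$ is then obtained by fixing
\[
x_{\le\ell}=(x_1,\dots,x_\ell)\quad\text{and}\quad
p_{>\ell}=(p_{\ell+1},\dots,p_L).
\]
Each level has $M$ blocks with $M$ entries each. An entry $(x,p)$ lies in
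one block $A_\ell\times B_\ell$ at each level, and
\begin{equation}
  X=A_0\supset\cdots\supset A_L=\{x\},\qquad
  \{p\}=B_0\subset\cdots\subset B_L=P.
  \label{eq:chain}
\end{equation}
Quadtrees on $N\times N$ grids correspond to $M=N^2$ and to the even
levels. A block at an odd level is covered by two blocks of the preceding
level, so the two conventions differ by at most a factor of 2 in the
profile.

A {\em window} is an interval of integers $(s,t]$ with $0\le s<t\le L$. A
function $G(x,p)$ is {\em attached} to this window if it depends only on
$x_{\le t}$ and $p_{>s}$.

\begin{lemma}
  \label{lem:window}
  Let $K=G_1\cdots G_k$, where the $G_j$ are unimodular and attached to
  disjoint windows $(s_j,t_j]$. On a block at level $\ell$, there are
  unimodular functions $\alpha,\beta$ such that
  $K=\alpha(x)G_j(x,p)\beta(p)$ if $s_j<\ell<t_j$, and
  $K=\alpha(x)\beta(p)$ if there is no such $j$. In the first case, $G_j$
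  depends on the block only through the digits of $x$ in $(\ell,t_j]$ and
  the digits of $p$ in $(s_j,\ell]$. In particular, the block has rank at
  most $2^{(t_j-s_j)/2}$.
\end{lemma}

\begin{proof}
  If $\ell\le s_j$, the digits $p_{>s_j}$ are fixed on the block and $G_j$
  is a function of $x$. If $\ell\ge t_j$, the digits $x_{\le t_j}$ are
  fixed and $G_j$ is a function of $p$. At most one $j$ remains. For this
  $j$, the matrix $G_j$ has at most $2^{t_j-\ell}$ distinct rows and at
  most $2^{\ell-s_j}$ distinct columns on the block.
\end{proof}

\paragraph{Example 1.}
Let $n,k\ge1$ with $2nk\le L$, and use the windows $W_j=(2n(j-1),2nj]$,
$1\le j\le k$. Write $z=x\oplus p$ for the digitwise sum modulo 2, and set
\[
Z=\{(x,p):\ z_{i+n}=z_i \text{ for } 1\le i\le L-n\},\qquad |Z|=M2^n.
\]
A {\em $j$-cell} is a set of entries obtained by fixing $x_{\le2nj}$ and
$p_{>2n(j-1)}$. Given any subset $Z_-\subset Z$, let $g_j$ be the
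indicator function of the union of the $j$-cells that meet $Z_-$, and put
\begin{equation}
  K=\exp\Big(\frac{\pi\i}{k}\sum_{j=1}^k g_j\Big).
  \label{eq:ex1}
\end{equation}

\paragraph{Example 2.}
Let $n,k\ge1$ with $nk\le L$, let $0<\theta\le1$, and use the windows
$(n(j-1),nj]$. A {\em $j$-tile} is a rectangle $R=X_R\times P_R$ obtained
by fixing $x_{<nj}$ and $p_{>n(j-1)}$. For each $j$ there are $M2^{n-1}$
tiles of equal size, and $R_j(x,p)$ denotes the one that contains $(x,p)$.
Given a sign $\sigma(R)=\pm1$ for each of the $kM2^{n-1}$ tiles, put
\begin{equation}
  K_\sigma=G_1\cdots G_k,\qquad
  G_j(x,p)=\exp\big(\i\theta\,(-1)^{x_{nj}}\sigma(R_j(x,p))\big).
  \label{eq:ex2}
\end{equation}
Since $|G_j-1|\le\theta$, Lemma \ref{lem:window} shows that every block is
within $\theta$ of rank one and has rank at most $2^{n/2}$. Hence
\begin{equation}
  2^{n/2}\le r_\theta\quad\Longrightarrow\quad
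  K_\sigma\in\K_M(r)\text{ for all }\sigma.
  \label{eq:member}
\end{equation}

%----------------------------------------------------------
\section{Lower Bounds}
\label{sec:lower}

\subsection{Entrywise accuracy}

\begin{theorem}
  \label{thm:sparse}
  Every block of every kernel \eqref{eq:ex1} has $\eps$-rank at most 1
  when $\eps\ge\pi/k$, and at most
  \begin{equation}
    2\min\Big(2^n,\ \frac{40n}{(k\eps)^2}\Big)
    \label{eq:sparserank}
  \end{equation}
  when $\eps<\pi/k$. Moreover,
  \begin{itemize}
  \item describing all these kernels with entrywise error less than 1
    takes at least $M2^n$ bits,
  \item and for one of them, every linear algorithm with entrywise error
    less than 1 has at least $\frac{M2^n}{12(L+1)}-\frac M6$ operations.
  \end{itemize}
\end{theorem}

The proof uses two known facts.

\begin{lemma}
  \label{lem:identity}
  For $n\ge1$ and $0<\eta\le1$, the identity matrix of size $2^n$ has
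  $\eta$-rank at most $4n/\eta^2$.
\end{lemma}

\begin{proof}
  Take the Gram matrix of $2^n$ independent uniform vectors in
  $\{\pm m^{-1/2}\}^m$, where $m=\lceil4n\log 2/\eta^2\rceil\le4n/\eta^2$.
  Its diagonal entries equal 1. By Hoeffding's inequality, the probability
  that some other entry exceeds $\eta$ in modulus is less than
  $4^ne^{-m\eta^2/2}\le1$.
\end{proof}

\begin{lemma}[Warren \cite{War}]
  \label{lem:warren}
  Consider $m$ real polynomials of degree at most $d$ in $v\le m$ real
  variables. At points where none of them vanishes, they take at most
  $(4edm/v)^v$ distinct sign vectors.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
  The digits of $z$ in $W_j$ are constant on a $j$-cell. If the cell meets
  $Z$, they form a word $cc$ with $c\in\{0,1\}^n$. At a point of $Z$ in the
  cell, periodicity then determines all of $z$. At every position the cell
  fixes at least one of $x_i$ and $p_i$, so $z$ determines the point. Thus
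  a cell contains at most one point of $Z$. It follows that all the $g_j$
  equal 1 on $Z_-$ and vanish on $Z\setminus Z_-$, so that
  \begin{equation}
    K=-1\text{ on }Z_-,\qquad K=1\text{ on }Z\setminus Z_-.
    \label{eq:signs}
  \end{equation}

  We now bound the ranks. By Lemma \ref{lem:window}, it is enough to
  consider a level $\ell=2n(j-1)+t$ with $0<t<2n$, where
  \[
  K=\alpha(x)\beta(p)\big(1+(e^{\pi\i/k}-1)g_j(x,p)\big),\qquad
  |e^{\pi\i/k}-1|\le\pi/k.
  \]
  This settles the case $\eps\ge\pi/k$. Split the digits of $z$ in $W_j$
  into the first $t$, denoted by $z'$, and the last $2n-t$, denoted by
  $z''$. On the block, $z'$ depends only on $p$ and $z''$ only on $x$, and
  together they determine the $j$-cell. Hence $g_j=\Gamma(z'',z')$ for a
  matrix $\Gamma$ of zeros and ones, which vanishes unless $z'z''$ has the
  form $cc$.

  If $t\le n$, then $z''$ determines $c$, so each row of $\Gamma$ is zero or
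  is a row of the identity of size $2^t$. If $t>n$, then $z'$ determines
  $c$, so each column is zero or is a column of the identity of size
  $2^{2n-t}$. In both cases $g_j$ has rank at most $2^n$ on the block, and
  $\eta$-rank at most $4n/\eta^2$ by Lemma \ref{lem:identity}. Taking
  $\eta=k\eps/\pi<1$ bounds the $\eps$-rank of the block by
  $1+\min(2^n,4\pi^2n/(k\eps)^2)$, which is at most \eqref{eq:sparserank}.

  Put $m=|Z|=M2^n$. By \eqref{eq:signs}, any two of the $2^m$ kernels differ
  by 2 at some entry. This gives the bound on the number of bits.

  Finally, suppose that each of them has a linear algorithm with error less
  than 1 and, after padding, exactly $s$ operations. We may assume
  $4s\le m$, since otherwise there is nothing to prove. There are at most
  $(M+s)^{2s+M}$ ways to choose the operands and the outputs. For each
  choice, the real parts of the entries of $\tilde K$ on $Z$ are polynomials
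  of degree at most $s$ in the $4s$ real and imaginary parts of the
  constants. By Lemma \ref{lem:warren} they take at most $(em)^{4s}$ sign
  vectors; this is also true when $s=0$. By \eqref{eq:signs}, all $2^m$ sign
  vectors must occur. Since $M+s\le2m$ and $m\le M^2$, we obtain
  \[
  m\le(2s+M)\log_2(2m)+4s\log_2(em)\le(6s+M)(2L+2),
  \]
  which is the last claim.
\end{proof}

\begin{corollary}
  \label{cor:log}
  For even $L$, there is a unimodular kernel whose blocks have $\eps$-rank
  at most $40L/\eps^2$ for all $\eps\le1$, and for which every linear
  algorithm with entrywise error less than 1 has $\Omega(M^{3/2}/L)$
  operations.
\end{corollary}

\begin{proof}
  Take $k=1$ and $n=L/2$ in Theorem \ref{thm:sparse}.
\end{proof}

\subsection{Mean-square accuracy}

Theorem \ref{thm:sparse} relies on a small set of entries. In Example 2 the
phases add up like a random walk, and the difficulty is spread over the
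whole matrix.

\begin{theorem}
  \label{thm:packing}
  Let $\theta=(8k)^{-1/2}$. Describing all the kernels \eqref{eq:ex2} with
  Frobenius error less than $M/8$ takes at least $kM2^n/16$ bits.
\end{theorem}

\begin{proof}
  Let $m=kM2^{n-1}$ be the number of tiles. By Hoeffding's inequality, a
  Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all
  sign vectors. A greedy choice therefore gives at least $e^{m/8}$ sign
  vectors with mutual distances at least $m/4$. It suffices to show that
  $\|K_\sigma-K_{\sigma'}\|_F\ge M/4$ for any two of them.

  Let $(x,p)$ be uniformly distributed. The difference of the two phases is
  $\Delta_k$, where
  \[
  \Delta_j=d_1+\cdots+d_j,\qquad
  d_j=\theta\,(-1)^{x_{nj}}(\sigma-\sigma')(R_j(x,p)).
  \]
  The variables $p$ and $x_{<nj}$ determine $\Delta_{j-1}$ and $R_j(x,p)$.
  Conditionally on them, $d_j$ is symmetric and $|d_j|\in\{0,2\theta\}$.
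  Hence $\E\Delta_k^2=\sum_j\E d_j^2\ge k\theta^2=1/8$, and
  \[
  \E\Delta_j^4-\E\Delta_{j-1}^4=6\,\E\Delta_{j-1}^2d_j^2+\E d_j^4
  \le(6j-5)(2\theta)^4.
  \]
  Summing over $j$ gives $\E\Delta_k^4\le3k^2(2\theta)^4=3/4$. Since
  $|e^{\i y}-1|^2\ge y^2-y^4/12$ for real $y$, we conclude that
  $M^{-2}\|K_\sigma-K_{\sigma'}\|_F^2\ge1/8-1/16=1/16$.
\end{proof}

\subsection{Arbitrary algorithms}

An algorithm that sees $f$ before it evaluates the kernel does not have to
learn the whole matrix, so counting does not apply. We bound the variance
that remains after its evaluations.

\begin{theorem}
  \label{thm:query}
  Let the signs in \eqref{eq:ex2} be independent and uniform, and let $f$ be
  an independent standard normal vector. If an algorithm receives $f$,
  evaluates at most $T$ adaptively chosen entries of $K_\sigma$ and returns
  $\tilde u$, then
  \[
  \E\|K_\sigma f-\tilde u\|_2^2\ge
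  \big(1-\cos^{2k}\theta\big)\Big(1-\sqrt{\frac{6T}{M2^n}}\Big)M^2.
  \]
\end{theorem}

\begin{proof}
  By conditioning on its random choices, we may assume that the algorithm is
  deterministic. We let each evaluation reveal the signs of all $k$ tiles
  that contain the entry, and we call a tile {\em hidden} if it is never
  revealed. Let $\F_0$ be generated by $f$, the evaluations and the revealed
  signs. Given $\F_0$, the hidden signs are independent and uniform. Let
  $\F_j$ be generated by $\F_0$ and the signs of all $i$-tiles with $i\le j$.
  Put $u=K_\sigma f$ and $u_j=\E[u\,|\,\F_j]$. Since $\tilde u$ is
  $\F_0$-measurable and $u_k=u$,
  \begin{equation}
    \E\|u-\tilde u\|_2^2\ge\sum_{j=1}^k\E\|u_j-u_{j-1}\|_2^2.
    \label{eq:mart}
  \end{equation}

  Let $\bar G_i=\E[G_i\,|\,\F_0]$. This equals $G_i$ on revealed $i$-tiles and
  $\cos\theta$ on hidden ones. We have
  \[
  u_j(x)-u_{j-1}(x)=\sum_pf(p)\Big(\prod_{i<j}G_i\Big)(G_j-\bar G_j)
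  \Big(\prod_{i>j}\bar G_i\Big),
  \]
  with all factors evaluated at $(x,p)$. On a $j$-tile $R$, the first product
  depends only on $p$. The last product depends only on $x$; we call it
  $\gamma_R(x)$ and note that $|\gamma_R(x)|\ge\cos^{k-j}\theta$. With
  $F_R=\sum_{p\in P_R}f(p)\prod_{i<j}G_i$, this gives
  \[
  u_j(x)-u_{j-1}(x)=\i(-1)^{x_{nj}}\sin\theta
  \sum_{R\text{ hidden},\ x\in X_R}\sigma(R)\,F_R\,\gamma_R(x),
  \]
  where $R$ runs over $j$-tiles. Given $\F_{j-1}$, the signs in this sum are
  independent and uniform, and everything else is fixed. Therefore
  \begin{equation}
    \E\|u_j-u_{j-1}\|_2^2\ge\sin^2\theta\,\cos^{2(k-j)}\theta
    \sum_R|X_R|\,\E\big[1_{R\text{ hidden}}|F_R|^2\big].
    \label{eq:incr}
  \end{equation}

  Given $\sigma$, the variable $F_R$ is a sum of $|P_R|$ independent standard
  normals with unimodular coefficients. Hence $\E|F_R|^2=|P_R|$ and
  $\E|F_R|^4\le3|P_R|^2$. If $q_R$ is the probability that $R$ is revealed,
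  the Cauchy--Schwarz inequality gives
  \[
  \E\big[1_{R\text{ hidden}}|F_R|^2\big]\ge|P_R|\big(1-\sqrt{3q_R}\big).
  \]
  The $j$-tiles partition $X\times P$ into sets of equal size, and the average
  of $q_R$ over them is at most $T/(M2^{n-1})$. By concavity, the sum in
  \eqref{eq:incr} is at least $M^2(1-\sqrt{6T/(M2^n)})$. We insert this in
  \eqref{eq:mart} and use
  $\sum_j\sin^2\theta\cos^{2(k-j)}\theta=1-\cos^{2k}\theta$.
\end{proof}

%----------------------------------------------------------
\section{Algorithm Description}
\label{sec:algo}

Throughout this section $|K|\le1$. In the first two methods, $k$ is an
integer with $1\le k\le L$, and we use only levels
$0=\ell_0<\ell_1<\cdots<\ell_k=L$ with gaps at most $\lceil L/k\rceil$. A
block $A'\times B'$ at level $\ell_{j-1}$ is {\em linked} to a block
$A\times B$ at level $\ell_j$ if $A\subset A'$ and $B'\subset B$. There are
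at most $kM2^{\lceil L/k\rceil}$ links.

\subsection{Moving sources to nearby columns}

For $0<\eta\le1$, set
\begin{equation}
  \nu(\eta)=\exp\Big(5\sum_{i=0}^{\lceil\log_2(1/\eta)\rceil}r_{2^{-i-2}}\Big).
  \label{eq:nu}
\end{equation}

\begin{theorem}
  \label{thm:net}
  For every profile and every $1\le k\le L$, both $\ops(M)$ and $\bits(M)$
  are $O\big(kM2^{L/k}\,\nu(\delta/2k)^2\big)$.
\end{theorem}

The proof depends on a covering lemma, in which distances between columns
are measured in the maximum norm.

\begin{lemma}
  \label{lem:cover}
  For each block $A\times B$ of a kernel in $\K_M(r)$, there are a set
  $J^{AB}\subset B$ with at most $\nu(\eta)$ points and a map
  $\tau^{AB}:B\to J^{AB}$ such that $|K(x,p)-K(x,\tau^{AB}(p))|\le\eta$ on
  $A\times B$.
\end{lemma}

\begin{proof}
  All the columns lie within distance 2 of any one of them. Let $\rho\le1$.
  Among the columns within $2\rho$ of a given column, take a maximal family
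  with mutual distances greater than $\rho$. The balls of radius $\rho$ around
  this family cover those columns. In an approximation of the block with error
  $\rho/4$, the family becomes a set of points in a space of real dimension at
  most $2r_{\rho/4}$. These points are more than $\rho/2$ apart and lie in a
  ball of radius $5\rho/2$. Comparing volumes shows that there are at most
  $11^{2r_{\rho/4}}\le e^{5r_{\rho/4}}$ of them. Apply this with
  $\rho=1,1/2,1/4,\dots$ until $\rho\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:net}]
  Put $\eta=\delta/2k$ and $\nu=\nu(\eta)$. The algorithm keeps equivalent
  sources $q^{AB}(t)$ at the points $t\in J^{AB}$.
  \begin{enumerate}
  \item {\em Initialization.} For $A=X$ and $B=\{p\}$, set $q^{AB}(p)=f(p)$.
  \item {\em Recursion.} For $j=1,\dots,k$ and each block $A\times B$ at level
    $\ell_j$, set
    \[
    q^{AB}(t)=\sum_{A'\times B'}\ \sum_{t'\in J^{A'B'}:\ \tau^{AB}(t')=t}
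    q^{A'B'}(t'),
    \]
    where the first sum is over the linked blocks at level $\ell_{j-1}$.
  \item {\em Termination.} For $A=\{x\}$ and $B=P$, return
    $\sum_tK(x,t)q^{AB}(t)$, with the weights $K(x,t)$ rounded to accuracy
    $\delta/2$.
  \end{enumerate}
  Follow a unit source at $p$ along the chain \eqref{eq:chain} of an entry
  $(x,p)$. It is moved $k$ times, and each move changes the value of
  $K(x,\cdot)$ by at most $\eta$. The entrywise error is thus at most
  $k\eta+\delta/2=\delta$. Each link and each output costs at most $\nu$
  operations. To describe the algorithm, number the points of each $J^{AB}$. A
  link is then given by a table of $O(\nu\log\nu)$ bits, and an output by
  $O(\nu\log(2/\delta))$ bits.
\end{proof}

\subsection{Least squares across the levels}
\label{subsec:ls}

The next method uses approximations at a single accuracy, and its size is
polynomial in the rank.

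\begin{theorem}
  \label{thm:ls}
  Let $0<\eps\le1$, let $r\ge1$ be an integer, and suppose that every block of
  $K$ has $\eps$-rank at most $r$. Then $K$ has a representation with
  $O(r^2kM2^{L/k}\log(2r/\eps))$ bits from which any entry can be computed in
  $O(kr^3)$ arithmetic operations with error at most $4k\sqrt r\,\eps$.
\end{theorem}

We need the theorem of Kiefer and Wolfowitz \cite{KW} in complex form.

\begin{lemma}
  \label{lem:design}
  If a finite set $\Xi$ spans $\C^d$, then some convex combination $\Sigma$ of
  the matrices $\xi\xi^*$, $\xi\in\Xi$, is invertible and obeys
  $\xi^*\Sigma^{-1}\xi\le d$ for all $\xi\in\Xi$.
\end{lemma}

\begin{proof}
  Choose the combination with the largest determinant. The derivative of
  $\log\det((1-t)\Sigma+t\xi\xi^*)$ at $t=0$ is $\xi^*\Sigma^{-1}\xi-d$, and
  it cannot be positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ls}]
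  Write the approximation \eqref{eq:rank} of each block as
  $\alpha^{AB}(x)^T\beta^{AB}(p)$, with vectors in $\C^r$. We may assume
  \[
  \|\alpha^{AB}(x)\|_\infty\le2,\qquad\|\beta^{AB}(p)\|_\infty\le1.
  \]
  To see this, choose among the columns of the approximation a basis of their
  span with maximal volume. Its entries are at most $1+\eps$ in modulus, and
  Cramer's rule bounds the coefficients of the other columns by 1. Pad with
  zeros if the rank is below $r$. At the two extreme levels we use exact
  factorizations: $\alpha=K(x,p)e_1$ and $\beta=e_1$ at level 0, and
  $\alpha=e_1$ and $\beta=K(x,p)e_1$ at level $L$.

  Consider a link from $A'\times B'$ to $A\times B$. For $p\in B'$ and
  $x\in A$, define a vector and a linear functional on $\C^{2r}$ by
  \[
  \xi(p)=\big(\beta^{A'B'}(p),\beta^{AB}(p)\big),\qquad
  \lambda_x(w',w)=\alpha^{AB}(x)^Tw-\alpha^{A'B'}(x)^Tw'.
  \]
  Both blocks approximate $K(x,p)$, so $|\lambda_x(\xi(p))|\le2\eps$. We also
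  have $|\lambda_x(\eps e_i)|\le2\eps$ for each coordinate vector $e_i$. Apply
  Lemma \ref{lem:design} to the set of all the $\xi(p)$ and the $\eps e_i$. If
  $\lambda_x(v)=b^*v$, then $b^*\Sigma b\le4\eps^2$, and therefore
  $|\lambda_x(v)|^2\le4\eps^2\,v^*\Sigma^{-1}v$ for all $v$.

  The lemma bounds the diagonal entries of $\Sigma^{-1}$ by $2r/\eps^2$, and
  positivity extends this bound to all entries. Round the real and imaginary
  parts of the entries of $\Sigma^{-1}+I/2$ to multiples of $1/(8r)$, keeping
  the matrix Hermitian. The result $H$ takes $O(r^2\log(2r/\eps))$ bits and
  obeys $\Sigma^{-1}\preceq H\preceq\Sigma^{-1}+I$. Since
  $\|\xi(p)\|_2^2\le2r$, the form $Q(v)=v^*Hv$ satisfies
  \begin{equation}
    Q(\xi(p))\le4r,\qquad|\lambda_x(v)|\le2\eps\sqrt{Q(v)},
    \qquad p\in B',\ x\in A,\ v\in\C^{2r}.
    \label{eq:Q}
  \end{equation}
  The representation consists of one such form for each link. The vectors
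  $\alpha$ and $\beta$ are not stored. An entry $K(x,p)$ is recovered as
  follows.
  \begin{enumerate}
  \item Look up the forms $Q_1,\dots,Q_k$ of the links along the chain
    \eqref{eq:chain}.
  \item With $w_0=e_1$, minimize $\sum_{j=1}^kQ_j(w_{j-1},w_j)$ over
    $w_1,\dots,w_k\in\C^r$.
  \item Return the first coordinate of $w_k$.
  \end{enumerate}
  The second step is a positive definite block tridiagonal system, and takes
  $O(kr^3)$ operations.

  Let $\alpha_j$ and $\beta_j$ be the factors of the block of the chain at
  level $\ell_j$. The choice $w_j=\beta_j(p)$ is admissible, so the minimum is
  at most $4rk$ by \eqref{eq:Q}. At the minimizer, the error telescopes:
  \[
  e_1^Tw_k-K(x,p)=\sum_{j=1}^k
  \big(\alpha_j(x)^Tw_j-\alpha_{j-1}(x)^Tw_{j-1}\big).
  \]
  By \eqref{eq:Q} and the Cauchy--Schwarz inequality, its modulus is at most
  \[
  2\eps\sum_{j=1}^k\sqrt{Q_j(w_{j-1},w_j)}\le2\eps\sqrt{k\cdot4rk}
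  =4k\sqrt r\,\eps.\qedhere
  \]
\end{proof}

\subsection{Orthogonal projections}

The following lemma is the known Frobenius estimate \cite{Liu,LZRG,PBCHM}.
We include the argument in order to count bits.

\begin{lemma}
  \label{lem:frob}
  Let $\eps=\delta/(2\sqrt L)$. Then
  $\bits_F(M)\lesssim r_\eps^2ML\log(2r_\eps L)$.
\end{lemma}

\begin{proof}
  Put $r=\lfloor r_\eps\rfloor$. We choose a space $E^{AB}\subset\C^B$ of
  dimension at most $r$ for every block. Let $K_\ell$ be obtained by projecting
  the rows of each block at level $\ell$ orthogonally onto its space. At level
  0 take $E^{AB}=\C$, so that $K_0=K$. At level $\ell\ge1$, let $A'$ be the
  parent of $A$, let $B_1,B_2$ be the children of $B$, and put
  $E'=E^{A'B_1}\oplus E^{A'B_2}$. On $A\times B$, the matrix $K_{\ell-1}$ is
  $K$ with its rows projected onto $E'$. It is therefore within $\eps\sqrt M$
  of rank $r$ in the Frobenius norm. Let $E^{AB}\subset E'$ be the row space of
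  its best approximation of rank at most $r$. The rows of $K-K_{\ell-1}$ are
  orthogonal to $E'$, so summing over blocks gives
  \[
  \|K-K_\ell\|_F^2\le\|K-K_{\ell-1}\|_F^2+\eps^2M^2.
  \]
  Thus $\|K-K_L\|_F\le\delta M/2$.

  Let the rows of $V^{AB}$ be an orthonormal basis of $E^{AB}$. Then
  $V^{AB}=T^{AB}\,\mathrm{diag}(V^{A'B_1},V^{A'B_2})$, where $T^{AB}$ has size
  at most $r\times2r$ and operator norm at most 1. Row $x$ of $K_L$ is
  $\sqrt M\,c_xV^{\{x\}P}$ with $\|c_x\|_2\le1$. Round every $T^{AB}$ and $c_x$
  to accuracy $\gamma=\delta/(4L+4)$ in norm. By induction on the level, each
  row changes by at most $((1+\gamma)^{L+1}-1)\sqrt M\le\delta\sqrt M/2$. There
  are $O(r^2ML)$ numbers, with $O(\log(2rL))$ bits each.
\end{proof}

%----------------------------------------------------------
\section{Complexity Results}
\label{sec:results}

It remains to choose the parameters. In the three proofs below, $L$ is large.

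\begin{proof}[Proof of Theorem \ref{thm:threshold}]
  Suppose first that $a\ge2$. In Example 1, take
  \[
  n=\lfloor L^{a/(a+1)}/13\rfloor,\qquad k=\lfloor L/2n\rfloor\ge L/4n.
  \]
  Then $9n^{a+1}\le(L/4\pi)^a$, and so $9n\le(k/\pi)^a$. For $\eps<\pi/k$, the
  bound \eqref{eq:sparserank} is at most
  \[
  9n\Big(\frac{\pi}{k\eps}\Big)^2\le9n\Big(\frac{\pi}{k\eps}\Big)^a\le\eps^{-a}.
  \]
  All the kernels \eqref{eq:ex1} therefore belong to $\K_M(r)$, and Theorem
  \ref{thm:sparse} gives both lower bounds. For the upper bounds,
  \eqref{eq:nu} gives $\log\nu(\eta)\lesssim\eta^{-a}$. Theorem \ref{thm:net}
  then yields $M\exp(O(L/k+k^a))$, and we take $k=\lceil L^{1/(a+1)}\rceil$.

  Now suppose that $a<2$. Fix $0<\gamma<2a/(2-a)$, and take
  $n=\lfloor\gamma\log_2L\rfloor$ and $k=\lfloor L/2n\rfloor$ in Example 1.
  Since $\min(y,y')\le y^{1-a/2}(y')^{a/2}$, the bound \eqref{eq:sparserank} is
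  at most
  \[
  2\cdot2^{n(1-a/2)}(40n)^{a/2}k^{-a}\,\eps^{-a}
  =L^{\gamma(1-a/2)-a+o(1)}\eps^{-a}\le\eps^{-a}.
  \]
  Hence $\bits(M)\ge ML^\gamma/2$.

  For the upper bound, define $\eps$ by $4L\sqrt{C_0}\,\eps^{1-a/2}=\delta/2$.
  Apply Theorem \ref{thm:ls} with $k=L$ and
  $r=\lfloor r_\eps\rfloor\lesssim L^{2a/(2-a)}$. We obtain a matrix $\tilde K$
  within $\delta/2$ of $K$, described by $O(ML^{1+4a/(2-a)}\log L)$ bits, whose
  entries cost $L^{O(1)}$ operations each. To apply it to $f\ne0$, we use
  standard importance sampling. Draw independent points $p^1,\dots,p^m$ with
  probabilities $|f(p)|/\|f\|_1$, and return
  \[
  \tilde u(x)=\frac{\|f\|_1}{m}\sum_{i=1}^m\tilde K(x,p^i)\frac{f(p^i)}{|f(p^i)|}.
  \]
  This has mean $\tilde Kf$, and $|\tilde K|\le2$. By Hoeffding's inequality and
  a union bound, $m=O(L/\delta^2)$ points give
  $\|\tilde u-\tilde Kf\|_\infty\le\delta\|f\|_1/2$ with probability at least
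  $1-1/M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ms}]
  In Example 2, take $k=\lfloor L/n\rfloor$ and $\theta=(8k)^{-1/2}$.

  For $r_\eps=C_0\eps^{-a}$, let $n=\lfloor a\log_2(L/\log^2L)\rfloor$. Then
  $k\ge L/\log^2L$, so $2^{n/2}\le k^{a/2}\le r_\theta$. By \eqref{eq:member}
  and Theorem \ref{thm:packing}, $\bits_F(M)\ge ML^{1+a-o(1)}$. Lemma
  \ref{lem:frob} gives $\bits_F(M)\lesssim ML^{1+a}\log L$.

  For $r_\eps=C_0\log^b(e/\eps)$, let
  $n=\lfloor2b\log_2(\frac14\log L)\rfloor$. Then $k\ge\sqrt L$, so
  $2^{n/2}\le(\frac14\log L)^b\le r_\theta$. Theorem \ref{thm:packing} gives
  $\bits_F(M)\gtrsim ML(\log L)^{2b}/\log\log L$. For the upper bound, use
  Theorem \ref{thm:ls} with $k=L$ and $\eps=L^{-2}$. The rank is
  $O(\log^bL)$, and the error tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
  For each fixed $k$, Theorem \ref{thm:net} gives $\ops(M)=O(M^{1+1/k})$. This
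  proves the first assertion.

  For the converse, let $n=\lceil\omega(M)L+\sqrt L\rceil=o(L)$,
  $k=\lfloor L/2n\rfloor$ and $\theta=k^{-1/4}$, so that $k\to\infty$. With
  these parameters, every block in both examples is within
  $\eta_M=\max(\pi/k,\theta)$ of rank one, and $\eta_M\to0$. Hence
  \[
  r_\eps=\max\big(\{1\}\cup\{M:\eta_M>\eps\}\big)
  \]
  is a finite profile, and both families belong to $\K_M(r)$. Since
  $M2^n\ge2^{\sqrt L}M^{1+\omega(M)}$, Theorem \ref{thm:sparse} gives the bound
  on $\ops(M)$. In Theorem \ref{thm:query} with $T\le M^{1+\omega(M)}$, we have
  $T/(M2^n)\to0$ and $\cos^{2k}\theta\le e^{-\sqrt k}\to0$. Some $\sigma$
  therefore has expected squared error at least $(1-o(1))M^2$. Finally,
  $\E\|u\|_2^2=M^2$ for every unimodular kernel.
\end{proof}

Example 1 also shows that the error bound in Theorem \ref{thm:ls} is close to
optimal.

\begin{corollary}
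  \label{cor:accum}
  For integers $r\ge1$ and $1\le n\le L/2$, there is a number
  \[
  \Lambda\ge c\,\frac Ln\sqrt{1+\frac rn},
  \]
  with $c>0$ absolute, such that the following holds for every
  $0<\eps\le1/\Lambda$. Describing all kernels with $|K|\le1$ and with blocks of
  $\eps$-rank at most $r$, with entrywise error less than $\Lambda\eps$, takes
  at least $M2^n$ bits.
\end{corollary}

\begin{proof}
  Let $k=\lfloor L/2n\rfloor$. Take $\Lambda=k/\pi$ if $r\le9n$, and
  $\Lambda=k\sqrt{r/(80n)}$ otherwise. By Theorem \ref{thm:sparse}, the blocks
  of the kernels \eqref{eq:ex1} have $(1/\Lambda)$-rank at most $r$. Multiply
  these kernels by $\Lambda\eps$.
\end{proof}

A budget of $ML^{O(1)}$ bits corresponds to $n=O(\log L)$. The unavoidable
amplification is then $\Omega(L\sqrt r/(\log L)^{3/2})$, while Theorem
\ref{thm:ls} with $k=L$ achieves $4L\sqrt r$.

%----------------------------------------------------------
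\section{Conclusions and Discussions}
\label{sec:concl}

For bounded kernels, the low-rank property with ranks independent of $M$
guarantees an almost linear algorithm, but it does not guarantee an
$O(M\log M)$ algorithm. Errors that are too small to be seen at any one level
can combine across levels and carry independent information. For the profiles
$\eps^{-a}$ with $a\ge2$, we have found the resulting cost in the maximum norm
up to the constant in the exponent. In the mean-square sense, we have found the
exponent of $\log M$ in the storage for every $a>0$.

Two questions remain open when $a<2$. First, the algorithm in the second part of
Theorem \ref{thm:threshold} is randomized and nonlinear. For linear algorithms,
Theorem \ref{thm:net} still gives $M\exp(O(L^{a/(a+1)}))$ operations, and we do
not know whether $ML^{O(1)}$ is possible. The threshold at $a=2$ is thus
established for storage, and not for the cost of linear algorithms. Second, our
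lower and upper exponents for $\bits(M)$ both grow like $1/(2-a)$ as $a\to2$, but
they do not coincide.

\end{document}
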